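# THE TWO-DIMENSIONAL DISTRIBUTION FUNCTIONS OF STATIONARY ASSOCIATED SEQUENCES FORM AN UNDECIDABLE CLASS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask which distribution functions can be that of $(X_1,X_{k+1})$ in a strictly stationary associated sequence. The pair must be associated and have equal marginals. These conditions suffice for symmetric distribution functions, but not in general. We prove that no algorithm decides the question for histograms with rational data and uniform marginals, when neither ergodicity nor a decay of the covariances is required. For sequences with geometrically bounded covariances we prove undecidability within a class of singular, piecewise linear distribution functions. The second proof also shows that no algorithm decides whether a finite, irreducible, aperiodic stationary Markov chain with rational transition probabilities is associated.

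**Keywords:** association, histogram, marginal problem, stationarity, undecidability.

**AMS Subject Classification (2020):** 60E15, 60G10, 62H05, 03D35.

## 1. Introduction, assumptions and definitions

Following Esary, Proschan and Walkup [6], a family of random variables is called associated when any two bounded, coordinatewise nondecreasing functions of finitely many of them have nonnegative covariance. For a strictly stationary associated sequence $X_n$, $n\ge1$, put

$$F_k(s,t)=\mathrm P(X_1\le s,\ X_{k+1}\le t).$$

These functions determine the covariance of the limit of the empirical process. Henriques and Oliveira [10, 11] estimate them by histogram type estimators and prove consistency and strong convergence rates. We study the parameter space of their problem: which distribution functions can be an $F_k$?

We will refer to the following assumptions.

**(S)** $X_n$, $n\ge1$, is strictly stationary and associated.

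**(G)** $|\mathrm{Cov}(X_1,X_n)|\le a_0a^{-n}$ for all $n$ and some $a_0>0$, $a>1$.

A two-dimensional distribution function $H$ is *extendable* if $H=F_1$ for some sequence satisfying (S). Any other lag gives the same class (Lemma 2.1). An *$n$-extension* of $H$, for $n\ge2$, is an associated vector $(X_1,\dots,X_n)$ such that $(X_1,X_2)$ has distribution function $H$, and $(X_1,\dots,X_{n-1})$ has the law of $(X_2,\dots,X_n)$. Thus a 2-extension exists exactly when $H$ is associated and has equal marginals.

By a *rational histogram* we mean a distribution on $[0,1]^2$ with uniform marginals whose density has a constant rational value on each $I_u\times I_v$, where $I_1,\dots,I_d$ are consecutive intervals with rational endpoints partitioning $[0,1]$.

Without association the question is trivial, since every $H$ with equal marginals generates a stationary Markov chain. This chain is associated if its kernel is stochastically increasing (Barlow and Proschan [1]), but that condition is stronger than association of the pair (see Esary and Proschan [5]). Explicit criteria are known for the association of Gaussian vectors (Pitt [13]) and for its preservation by monotone continuous time chains (Harris [9]). We know of no earlier treatment of the extension question under association. The closest work concerns stationary random fields on $\mathbb Z^2$, where extending a given marginal is tied to the undecidable tiling problem (see Pivato [14]).

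We show that association produces the same obstruction with one-dimensional time and a marginal of only two consecutive terms. Theorem 3.3 states that extendability of rational histograms is undecidable. So there is no general procedure for checking whether a histogram is exactly compatible with (S). The sequences in that proof are not ergodic. Theorem 4.3 shows that the question is also undecidable under (S) and (G) together, for singular piecewise linear distribution functions with uniform marginals. Both theorems remain true for inputs known to have an $n$-extension, for any fixed $n$.

Two ideas are borrowed. In Section 3 we permute colours at random to make local marginals independent of an unknown colouring. This device comes from the zero-knowledge proof of Goldreich, Micali and Wigderson [8], and a similar principle was applied to quantum marginal problems by Broadbent and Grilo [4]. In Section 4 we start from probabilistic automata, as did Kiefer [12] for the total variation distance between hidden Markov models.

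Section 2 collects the elementary facts and the two undecidable problems to be used. Section 3 treats histograms, and Section 4 treats sequences satisfying (G).

## 2. Auxiliary results

Association is preserved by taking subfamilies, independent unions, nondecreasing functions and limits in distribution, and it may be checked on indicators of increasing events [6]. We index stationary sequences by $\mathbb Z$ when convenient.

For events $A,B$, write $m_{11},m_{10},m_{01},m_{00}$ for the probabilities of $A\cap B$, $A\setminus B$, $B\setminus A$ and $(A\cup B)^c$. Then

$$\mathrm{Cov}(I_A,I_B)=m_{11}m_{00}-m_{10}m_{01}. \tag{1}$$

**Lemma 2.1.**

a) *For each $k\ge1$, $H$ is extendable if and only if $H=F_k$ for some sequence satisfying* (S). *The equivalence also holds with* (G) *required on both sides.*

b) *Every symmetric associated $H$ is extendable.*

c) *$H$ is extendable if and only if it has an $n$-extension for every $n$. The extendable distributions form a weakly closed set.*

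d) *A histogram is extendable, or has an $n$-extension, if and only if the same holds for the distribution $\pi$ on $\{1,\dots,d\}^2$ given by its cell probabilities.*

**Proof:** For a), take every $k$th term in one direction, and interleave $k$ independent copies in the other. For b), if $(X,Y)$ has distribution function $H$, use $X,Y,X,Y,\dots$

In both parts of c) the one-dimensional marginals are tight. A diagonal argument gives a subsequence along which all finite dimensional distributions converge, and the limit satisfies (S).

For d), the index $S_i$ of the interval containing $X_i$ is nondecreasing in $X_i$. Conversely, given the $S_i$, take independent uniform variables $U_i$, independent of them, and put $X_i=\inf I_{S_i}+|I_{S_i}|U_i$. This is nondecreasing in $(S_i,U_i)$. ∎

Symmetry cannot be dropped from b). Give mass $7/30$ to each of $(0,0)$ and $(5,5)$, and mass $4/30$ to each of $(1,2),(2,3),(3,4),(4,1)$. For nontrivial increasing events we have $m_{11}m_{00}\ge49/900$. The chain $(1,2)<(2,3)<(3,4)$ cannot meet both $A\setminus B$ and $B\setminus A$, so $m_{10}m_{01}\le48/900$, and the pair is associated. In a stationary extension, however, $X_1$ determines $X_3$, and the indicators of $\{X_1\ge3\}$ and $\{X_3\ge3\}$ have covariance $(49-64)/900<0$.

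We now describe the first undecidable problem. A *pattern* labels each horizontal edge of $\mathbb Z^2$ with $=$, $\ne$ or $*$, and each vertical edge with $=$ or $*$. The labelling has an odd horizontal period $p$ and an even vertical period $q$. A *solution* is a map $c:\mathbb Z^2\to\{1,2,3\}$ giving equal colours to the ends of each edge labelled $=$, and different colours to the ends of each edge labelled $\ne$.

**Lemma 2.2.** *No algorithm decides whether a pattern has a solution.*

**Proof:** By Berger [2], it is undecidable whether a finite set of Wang tiles tiles the plane. With a Boolean variable for each site and tile, tilings are the solutions of a doubly periodic family of clauses. Auxiliary variables reduce these to clauses with three literals.

We use two standard constructions (see Garey, Johnson and Stockmeyer [7]). The first turns such clauses into a graph that is 3-colourable exactly when they are satisfiable. It uses one fixed finite graph for each variable and one for each clause, attached to a reference triangle. Take one reference triangle per site, and join corresponding vertices of neighbouring triangles by edges labelled $=$. Label all other edges $\ne$. This gives a locally finite, doubly periodic labelled graph that is colourable exactly when a tiling exists.

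The second construction is a plane graph with four outer terminals, whose 3-colourings induce on the terminals exactly those assignments in which opposite terminals agree. Draw our graph periodically, with polygonal edges in general position, and insert this plane graph at each crossing. One piece of each divided edge keeps its label, and the other pieces are labelled $=$. We obtain an equivalent doubly periodic plane graph.

Finally, trace this drawing on a sufficiently fine grid, with $p$ odd and $q=p+1$. Vertices become disjoint connected sets of grid points, and each edge is represented by one horizontal grid edge between the corresponding sets. Give that grid edge the original label. Label the edges within each set $=$, and all remaining edges $*$. Each step is effective. ∎

A *probabilistic automaton* consists of a finite set $Q$, a rational initial distribution $\iota$, two rational stochastic matrices $M_{\sigma_1},M_{\sigma_2}$, and a set $Q_+\subset Q$. For a finite word $w$ in the letters $\sigma_1,\sigma_2$, let $\rho(w)$ be the probability of ending in $Q_+$ when the matrices named by $w$ are applied successively, starting from $\iota$.

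**Lemma 2.3.** (Blondel and Canterini [3]) *No algorithm decides, given a probabilistic automaton and a rational $\lambda\in(0,1)$, whether $\rho(w)>\lambda$ for some $w$. This holds even with $|Q|$ bounded by a suitable absolute constant.*

## 3. Undecidability for histograms

Fix a pattern. We construct a rational distribution $\pi$ on pairs of letters from a finite, totally ordered alphabet. It forces a stationary sequence to fall into one of finitely many classes, some of which encode rows of a colouring. Association will then force every row to have a compatible row above it.

*Types.* There are $4q$ types $v_j,h_j$, with $j\in\mathbb Z/2q\mathbb Z$. The type $v_{2y}$ represents row $y$, and $v_{2y+1}$ represents the link between rows $y$ and $y+1$. The $h_j$ are called *anchors*. The only strict order relations are

$$v_j\prec v_{j-1},\quad v_j\prec v_{j+1},\quad v_j\prec h_j\quad(j\text{ even}),\qquad h_j\prec v_j\quad(j\text{ odd}).$$

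Each type is either minimal, and called *low*, or maximal, and called *high*. List the types as $t_1,\dots,t_{4q}$.

*Words.* Put $b=4q+5$ and $L=pb$, so that $L$ is odd. A sequence $c\in\{1,2,3\}^{\mathbb Z}$ is admissible for $v_{2y}$ if it obeys the horizontal labels of row $y$. For the other types, every $c$ is admissible.

Given a type $t$ and an admissible $c$, define a doubly infinite word $W(t,c)$. Its letter at position $x=bi+l$, where $0\le l<b$, is $(t,\ x\bmod L,\ \gamma)$, with $\gamma$ chosen as follows.

- If $t$ is an anchor, $\gamma=0$.
- If $t=v_{2y}$, then $\gamma=c_i$, except that $\gamma=0$ when $l=b-1$ and the edge from $(i,y)$ to $(i+1,y)$ is labelled $*$.
- If $t=v_{2y+1}$, then $\gamma=c_i$ when $l<b-1$ and the edge from $(i,y)$ to $(i,y+1)$ is labelled $=$. Otherwise $\gamma=0$.

For a *phase* $u\in\{0,\dots,L-1\}$, let $\mathcal C(t,u)$ be the class of all the words $W(t,c)$ shifted by $u$ positions. An anchor class consists of a single word.

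*Order.* Assign a digit to each letter by the following table.

| Position | Digit |
|---|---|
| $x\equiv0 \pmod L$ | $5$ |
| $1\le l\le4q$ | $1$ if $t_l\preceq t$, and $0$ otherwise |
| $l=4q+1$, $\gamma\ne0$ | $\gamma$ |
| $l=4q+2$, $\gamma\ne0$ | $4-\gamma$ |
| $l\in\{4q+1,4q+2\}$, $\gamma=0$ | $4$ if $t$ is high, $0$ if $t$ is low |
| all other cases | $0$ |

Order the letters by digit. Among equal digits put low types before high types, and break remaining ties arbitrarily. Add a smallest letter $\bot$ and a largest letter $\top$, and use the same symbols for the two constant words they form. Words are compared coordinatewise. The order has three properties.

**(O1)** If a word of $\mathcal C(t,u)$ lies below a word of $\mathcal C(t',u')$, then $u=u'$ and $t\preceq t'$.

**(O2)** The word of $\mathcal C(h_j,u)$ is comparable with every word of $\mathcal C(v_j,u)$.

**(O3)** For $t\in\{v_{2y},v_{2y+2}\}$, we have $W(t,c)\le W(v_{2y+1},c')$ if and only if $c_i=c'_i$ whenever the edge from $(i,y)$ to $(i,y+1)$ is labelled $=$.

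In (O1), the digit 5 forces $u=u'$, and the position $l$ with $t_l=t$ forces $t\preceq t'$. For the other two properties, note that words with the same phase and types $t\prec t'$ can fail to be ordered only at $l=4q+1$ or $l=4q+2$. Anchors have extreme digits at these positions. Two nonzero colours satisfy both $\gamma\le\gamma'$ and $4-\gamma\le4-\gamma'$ only when they are equal.

*Masses.* Put

$$N=2qL,\qquad \varepsilon=\frac1{16N^2},\qquad \beta=\Big(\frac12-\varepsilon\Big)^2,\qquad \alpha=\frac{1-2\beta}{N}-\varepsilon .$$

Since $\alpha\ge1/(2N)-\varepsilon$, we have

$$\alpha\ge2\varepsilon,\qquad 2\alpha-N\varepsilon\ge\frac1{2N}=2\sqrt\varepsilon. \tag{2}$$

Give mass $\beta$ to each of $\top,\bot$, mass $\alpha$ to each of the $N$ anchor classes, and mass $\varepsilon$ to each of the $N$ classes $\mathcal C(v_j,u)$. For each type, draw an admissible $c$ from a law invariant under permutations of the colours and under the shift by $p$. Use this law in all phases. Such a law exists, for example the Markov chain with uniform marginals that picks each colour uniformly among those allowed by the previous one.

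The resulting random word is stationary. Let $\pi$ be the law of two consecutive letters.

The distribution $\pi$ does not depend on the laws chosen for $c$. Indeed, two consecutive letters involve either at most one colour or the two ends of an edge labelled $=$ or $\ne$. In each case the colour permutations act transitively on the allowed values. Hence $\pi$ is rational and can be computed from the pattern.

**Lemma 3.1.** *If the pattern has a solution, then $\pi$ is extendable.*

**Proof:** Average a solution over the colour permutations and over large boxes of translations in $p\mathbb Z\times q\mathbb Z$. A weak limit is a random solution $c$ whose law is invariant under all these maps. In the construction above, use $c(\cdot,y)$ for both $v_{2y}$ and $v_{2y+1}$. By (O3), the laws on $\mathcal C(v_j,u)$ and $\mathcal C(v_{j+1},u)$ can be coupled so that the two words are comparable. This includes $j=2q-1$, because rows $q$ and $0$ have the same law.

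We show that this random word is associated. Let $A,B$ be nontrivial increasing events, so that both contain $\top$ and neither contains $\bot$. Call a word *positive* if it lies in $A\setminus B$, *negative* if it lies in $B\setminus A$, and *neutral* otherwise. A positive word is never comparable with a negative one.

Let $z$ be the mass of the neutral words other than $\top,\bot$, and put $e=m_{10}-m_{01}$. Then $m_{11}+m_{00}=2\beta+z$ and $|m_{11}-m_{00}|\le z$. From (1),

$$\begin{aligned}4\,\mathrm{Cov}(I_A,I_B)&=2(m_{11}+m_{00})-1-(m_{11}-m_{00})^2+e^2\\ &\ge(1-2\varepsilon)^2-(1-z)^2+e^2 .\end{aligned}\tag{3}$$

This is nonnegative if $z\ge2\varepsilon$. Suppose then that $z<2\varepsilon$. By (2), no anchor is neutral.

If the numbers of positive and negative anchors differ, they differ by at least two, as $N$ is even. Then $|e|\ge2\alpha-N\varepsilon\ge2\sqrt\varepsilon$, and (3) is again nonnegative.

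It remains to rule out equal numbers. For each phase, arrange the $2q$ anchors in a cycle according to $j$, and call an edge of the cycle *crossing* if its ends have opposite signs. We claim that there are two crossing edges with no common end. This is clear if two cycles contain both signs. Otherwise, since $L$ is odd, exactly one cycle does. The sum of the signs over the other $L-1$ cycles is a multiple of $4q$, so this cycle has $q\ge2$ anchors of each sign. If its crossing edges met pairwise, there would be just two of them, isolating a single anchor. This proves the claim.

For a crossing edge $\{j,j+1\}$ in phase $u$, take the coupled comparable words $W\in\mathcal C(v_j,u)$ and $W'\in\mathcal C(v_{j+1},u)$. By (O2), each is either neutral or has the sign of its anchor. At least one of them is therefore neutral, so these two classes contribute at least $\varepsilon$ to $z$. The two disjoint crossing edges give $z\ge2\varepsilon$, a contradiction. ∎

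**Lemma 3.2.** *If $\pi$ is extendable, then the pattern has a solution.*

**Proof:** Take any stationary associated extension, indexed by $\mathbb Z$, and let $K$ be the compact support of its law. A word all of whose consecutive pairs have positive $\pi$-mass is $\top$, $\bot$, or a member of some $\mathcal C(t,u)$. The letter at time zero identifies the class, so the classes have the prescribed masses. Put $K_j=K\cap\mathcal C(v_j,0)$. We show that

$$\text{every word of }K_j\text{ is comparable with some word of }K_{j+1}. \tag{4}$$

The association inequality applies to closed subsets of $K$ that are increasing within $K$. Indeed, the upward closure of such a set is a closed increasing set with the same trace on $K$, and it is a decreasing intersection of increasing cylinder sets.

Let $j$ be odd. Divide $K\setminus\{\top,\bot\}$ into two parts of equal mass. The part $\mathcal A$ contains the classes of phase zero whose types have indices $j-q+1,\dots,j$, together with all classes of $(L-1)/2$ other phases. The part $\mathcal B$ contains the rest.

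By (O1), comparisons between the two parts occur only between $K_j$ and $K_{j+1}$, and between $K_{j+q}$ and $K_{j+q+1}$. As $q$ is even, both $v_j$ and $v_{j+q}$ are high. Let $K'_j$ be the closed set of words in $K_j$ that lie above some word of $K_{j+1}$. Then

$$A=\{\top\}\cup\mathcal A\cup K_{j+q},\qquad B=\{\top\}\cup\mathcal B\cup K'_j$$

are closed and increasing within $K$. With $\eta=\mathrm P(K_j\setminus K'_j)$ and $m=\frac12-\beta-\varepsilon=\frac14-\varepsilon^2$, we have

$$m_{11}=\beta+2\varepsilon-\eta,\qquad m_{00}=\beta,\qquad m_{10}=m+\eta,\qquad m_{01}=m .$$

Since $\beta(\beta+2\varepsilon)=m^2$, formula (1) gives

$$0\le\mathrm{Cov}(I_A,I_B)=-\eta(\beta+m).$$

Thus $\eta=0$. The set $K_j\setminus K'_j$ is relatively open in the support $K$, so it is empty. This proves (4) for odd $j$. For even $j$, apply the same argument with the order reversed.

Start with a word of $K_0$ and apply (4) repeatedly, going round the cycle indefinitely. The words at the even steps give rows $c(\cdot,y)$, $y\ge0$, which obey the horizontal labels. By (O3), consecutive rows obey the vertical labels. Translating this colouring of the upper half-plane downwards by multiples of $q$, and passing to a convergent subsequence, gives a solution. ∎

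**Theorem 3.3.** *Let $k\ge1$ be fixed. No algorithm decides whether the distribution function of a given rational histogram equals $F_k$ for some sequence satisfying* (S).

**Proof:** Given a pattern, compute $\pi$. Form the histogram with cell probabilities $\pi$, taking the lengths of the intervals from the common marginal of $\pi$. By Lemmas 2.1, 3.1 and 3.2, its distribution function is an $F_k$ exactly when the pattern has a solution. Now apply Lemma 2.2. ∎

By Lemma 2.1 c), a failure of extendability always appears at some finite length. The next result shows that this length cannot be controlled.

**Corollary 3.4.**

a) *For each $n\ge2$, Theorem 3.3 remains true for rational histograms known to have an $n$-extension.*

b) *There is no computable function $\nu$ such that every rational histogram with $d$ intervals and a $\nu(d)$-extension is extendable.*

c) *For each $n\ge2$, some distribution with a smooth, bounded, strictly positive density on $\mathbb R^2$ has an $n$-extension but is not extendable.*

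**Proof:** An $n$-extension of a rational $\pi$ is a real solution of finitely many polynomial equations and inequalities with rational coefficients. Its existence is decidable by Tarski's theorem [15]. So the failure of either a) or b) would contradict Theorem 3.3.

By a), some histogram has an $n$-extension but is not extendable. Add independent $N(0,\delta)$ variables to the coordinates of this extension. The result is an $n$-extension of a distribution with a smooth, bounded, positive density. For small $\delta$ that distribution is not extendable, by Lemma 2.1 c). ∎

## 4. Undecidability under a geometric decrease of the covariances

Convergence rates such as those in [11] require the covariances to decrease, which excludes the sequences of Section 3. We now give a construction satisfying (G).

Fix an automaton and a threshold $\lambda$ as in Lemma 2.3. Let $\ell_i$, $i\in\mathbb Z$, be independent letters from

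$$\bot<\mathsf{go}<\mathsf{stop}<\sigma_1<\sigma_2<\top,$$

where $\bot$ and $\top$ have probability $1/4$ each and the other letters have probability $1/8$ each. Order $Q$ arbitrarily, and add three states so that $\mathsf{lo}<Q<\mathsf{ref}<\mathsf{hi}$. The letter $\ell_i$ moves a state $Y_i$ to $Y_{i+1}$ as follows.

- $\top$ sends every state to $\mathsf{hi}$, and $\bot$ sends every state to $\mathsf{lo}$.
- $\sigma_1,\sigma_2$ act on $Q$ by their matrices and fix the three added states.
- $\mathsf{go}$ sends $\mathsf{hi}$ to $\mathsf{ref}$, and every other state to a fresh sample from $\iota$.
- $\mathsf{stop}$ fixes $\mathsf{lo}$ and $\mathsf{hi}$, sends $Q_+$ to $\mathsf{hi}$, and sends $Q\setminus Q_+$ to $\mathsf{lo}$. It sends $\mathsf{ref}$ to $\mathsf{hi}$ with probability $\lambda$ and to $\mathsf{lo}$ otherwise.

The pairs $S_i=(\ell_i,Y_i)$, ordered lexicographically, form a Markov chain that forgets its past at each $\top$ or $\bot$. Take its unique stationary version and discard the states of probability zero. The chain is then irreducible and aperiodic, with rational transition matrix $(P_{uv})$, rational stationary distribution $\mu$, and at most $6(|Q|+3)$ states.

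Let $\Phi(s)$ be the probability that $(S_1,S_2,\dots)$ is lexicographically at most the sequence $s$, and put

$$X_i=\Phi(S_i,S_{i+1},\dots). \tag{5}$$

Each cylinder of length $r$ has probability at most $4^{-r}$. Hence $X_i$ is uniform on $[0,1]$, and $X_1$ is within $4^{-r}$ of a function of $S_1,\dots,S_r$. Since the chain forgets its past with probability at least $1/2$ at each step, the choice $r=\lfloor n/2\rfloor$ gives $|\mathrm{Cov}(X_1,X_n)|\le C\,2^{-n/2}$. Thus (G) holds.

Divide $[0,1]$ into consecutive intervals $I_u$ of lengths $\mu_u$, and each $I_u$ into consecutive intervals $I_{uv}$ of lengths $\mu_uP_{uv}$. Let $T$ map each nondegenerate $I_{uv}$ increasingly and affinely onto $I_v$. Almost surely $X_i\in I_{S_i}$ and, by the Markov property, $X_{i+1}=T(X_i)$. The distribution function of $(X_1,X_2)$ is therefore

$$H_T(s,t)=\mathrm{Leb}\{x\in[0,1]:x\le s,\ T(x)\le t\}, \tag{6}$$

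which is piecewise linear with rational data.

**Lemma 4.1.** *If $\rho(w)\le\lambda$ for all words of length at most $n$, then $(X_1,\dots,X_n)$ is associated.*

**Proof:** We first couple an upper and a lower copy of $Y$. They start at the same time, which is at least 1, and read the same letters. We condition on these letters. Call the pair of states *good* if the states are equal, or the upper one is $\mathsf{hi}$, or the lower one is $\mathsf{lo}$. A good pair is ordered, and copies that meet are kept together.

From a good pair, each letter allows a good pair at the next step, with one exception. This occurs when the letter is $\mathsf{go}$ and only the upper state is $\mathsf{hi}$. The upper copy then moves to $\mathsf{ref}$, while the lower copy starts the automaton.

Let $w$ be the maximal run of letters $\sigma_1,\sigma_2$ that follows. Throughout this run the upper state is strictly larger. If the next letter is $\top$, $\bot$ or $\mathsf{go}$, the copies can be made to meet. If it is $\mathsf{stop}$, both move into $\{\mathsf{lo},\mathsf{hi}\}$, and they reach $\mathsf{hi}$ with probabilities $\lambda$ and $\rho(w)$ respectively. When $|w|\le n$, we couple these outcomes in order and regain a good pair. When $|w|>n$, we continue with any coupling.

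Starting from a good pair, the paths are therefore either ordered forever, or ordered up to a time beyond $n$ at which they are strictly ordered. In both cases their tails from any time $i\le n$ are lexicographically ordered, provided that any earlier coordinates are ordered. By (5), the corresponding vectors $(X_1,\dots,X_n)$ are ordered.

Now let $f,g$ be bounded nondecreasing functions of $(X_1,\dots,X_n)$. Reveal successively $\xi_0=Y_1$ and $\xi_i=(\ell_i,Y_{i+1})$, $i\ge1$. Let $f_i,g_i$ be the conditional expectations of $f,g$ given $\xi_0,\dots,\xi_i$. Orthogonality of martingale differences gives

$$\mathrm{Cov}(f,g)=\sum_{i\ge0}\mathrm E\,\mathrm{Cov}(f_i,g_i\mid\xi_0,\dots,\xi_{i-1}). \tag{7}$$

Fix the conditioning variables. For $i\ge1$, the coupling shows that $f_i$ and $g_i$ both attain their maximum at $\xi_i=(\top,\mathsf{hi})$ and their minimum at $\xi_i=(\bot,\mathsf{lo})$. Each of these outcomes has conditional probability $1/4$. For $i=0$ the same holds with $\mathsf{hi}$ and $\mathsf{lo}$, whose probabilities are at least $1/4$.

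For any nontrivial upper level sets of $f_i$ and $g_i$, it follows that $m_{11}m_{00}\ge1/16\ge m_{10}m_{01}$. Integrating (1) over the levels shows that every term of (7) is nonnegative. ∎

**Lemma 4.2.** *If $\rho(w)>\lambda$ for some $w$, then the chain $S_i$ is not associated.*

**Proof:** Put $r=|w|+2$. Let $E$ be the event that $\ell_1\cdots\ell_r$ is the word $\mathsf{go}\,w\,\mathsf{stop}$ and $Y_{r+1}=\mathsf{hi}$. Define

$$f=I_{\{\ell_0=\top\}},\qquad g=I_E+\sum_{i=1}^{r+1}\mathrm{rank}(\ell_i).$$

Both are nondecreasing in the $S_i$. For $g$, raising a letter adds at least one to the sum, which offsets any loss in $I_E$. Raising only a state cannot decrease $I_E$.

The sum of the ranks is independent of $f$. Given $\ell_0$ and $Y_1$, the probability of $E$ is $8^{-r}\lambda$ if $Y_1=\mathsf{hi}$, and $8^{-r}\rho(w)$ otherwise. As $\ell_0=\top$ implies $Y_1=\mathsf{hi}$,

$$\mathrm{Cov}(f,g)=\frac{8^{-r}}4\,\big(\lambda-\rho(w)\big)\,\mathrm P(Y_1\ne\mathsf{hi})<0 .\qquad∎$$

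**Theorem 4.3.** *There is an absolute constant $D$ for which the following hold.*

a) *No algorithm decides whether an irreducible, aperiodic stationary Markov chain on $\{1,\dots,d\}$, $d\le D$, with a given rational transition matrix, is associated.*

b) *Fix $k\ge1$ and $n\ge2$. Given a Lebesgue measure preserving, piecewise affine map $T$ of $[0,1]$, with rational data and at most $D^2$ pieces, no algorithm decides whether $H_T=F_k$ for some sequence satisfying* (S) *and* (G). *This remains true when $H_T$ is known to have an $n$-extension.*

**Proof:** If $\rho(w)\le\lambda$ for all $w$, the sequence (5) is associated by Lemma 4.1. Association of (5) implies that of the chain, since $S_i$ is almost surely a nondecreasing function of $X_i$. By Lemma 4.2, association of the chain implies $\rho(w)\le\lambda$ for all $w$. The three properties are thus equivalent, and Lemma 2.3 gives a).

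Any stationary sequence with $F_1=H_T$ has uniform marginals and satisfies $X_{i+1}=T(X_i)$ almost surely. It therefore has the law of (5), and it satisfies (G). So $H_T$ is extendable, with or without (G), exactly when $\rho(w)\le\lambda$ for all $w$. Lemmas 2.1 a) and 2.3 give the first assertion of b).

Finally, the words of length at most $n$ can be checked directly. The problem of Lemma 2.3 therefore remains undecidable among automata with $\rho(w)\le\lambda$ for all these words. For those automata, Lemma 4.1 supplies an $n$-extension. ∎

The two theorems have different restrictions. Theorem 3.3 concerns bounded two-dimensional densities, but it allows non-ergodic sequences and any number of cells. Theorem 4.3 has geometric decrease and a bounded number of pieces, but the distributions (6) are singular. We have not determined whether the problem is undecidable for histograms when (G) is required.
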